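# A Short Proof of the Characterizations of Local Weak Sharp Minima under Regularity along the Level Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich, Xiu, and Zhou characterized local weak sharp minima of locally Lipschitzian, subdifferentially regular, inf-differentiable functions on $\mathbb R^n$ through the Fréchet, limiting, and Clarke normal cones to a level set. We prove their theorem in three short steps without subdifferential calculus, and then obtain its primal and mixed versions. The main point is that the weakest of the three dual conditions forces the three cones to coincide. Lipschitz continuity is relaxed to local closedness of the level set. Regularity is assumed at all points of the level set near the reference point, which is how the original proof uses it. The printed statement asks for regularity at the reference point only. We show that it is false when read literally, and determine which of its implications remain true.

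**Key words.** weak sharp minima, error bounds, inf-differentiability, subdifferential regularity, normal and tangent cones.

**AMS subject classifications.** 49J52, 90C26.

## 1 Introduction

The subject of this paper is an elementary proof of first-order criteria for local weak sharp minima of nonconvex functions in finite dimensions.

Let $f\colon\mathbb R^n\to\mathbb R\cup\{\infty\}$ be finite at $x$, and put
$$L:=\{z\in\mathbb R^n\mid f(z)=f(x)\}.$$
The point $x$ is a *local weak sharp minimum* of $f$ if, for some $\eta>0$,
$$\eta\operatorname{dist}(z,L)\le f(z)-f(x)\quad\text{for all } z \text{ near } x. \tag{1.1}$$

The notion goes back to Ferris [3]. For convex functions it was characterized by Burke and Ferris [2] and by Burke and Deng [1]. Without convexity, Studniarski and Ward [11] gave sufficient conditions, and Mordukhovich, Nam, and Yen [8] gave necessary ones. Zheng and Yang [13] found characterizations for the maximum functions of semi-infinite programming. Mordukhovich, Xiu, and Zhou [9] extended these to a class of functions that they called inf-differentiable. Their main result [9, Theorem 4.1] says that (1.1) is equivalent to each of three inclusions of a truncated normal cone in the subdifferential. It is accompanied by primal and mixed versions [9, Theorems 4.2–4.4].

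Several later papers are close to this result. Meng and Yang [7] characterized local error bounds by limits taken on the boundary of the solution set. Karkhaneei and Mahdavi-Amiri [6, Theorem 5.1] derived the Fréchet and contingent necessary conditions on manifolds by comparing $f$ with a distance function. Wei, Théra, and Yao [12, Theorem 4.1] obtained primal criteria under Shapiro's contact property; see also Han [4] for tangential estimates. For the whole equivalence, including the Clarke cones, the only argument we know is that of [9].

One hypothesis needs attention. The theorems of [9] assume that $f$ is subdifferentially regular at $x$, while their proofs use regularity at the points of $L$ near $x$. **With regularity at $x$ alone, all four theorems are false**, as Section 5 shows. We therefore prove them with regularity at the points of $L$ near $x$. Our other assumptions are weaker than those of [9], and no conclusion is dropped. We also prove every implication of [9, Theorem 4.1] that is true under the literal reading.

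Two changes simplify the proof. First, we work with Fréchet subgradients directly. This removes the Fermat rule, the sum rule, the boundedness of the subdifferential, and the support-function formula [9, Lemma 2.1]. Second, we show that the different cones are equal instead of treating them one by one. This removes the convexification step, the projection onto the Clarke tangent cone, and the conic duality computations of [9].

The ingredients have precedents. Our necessity arguments are the standard computations of the Fréchet subdifferential and subderivative of a distance function [10, Example 8.53], applied as in [6, 8]. The passage from a nearest point to (1.1) and the compactness argument for the mixed criteria are those of [9]. The equality of the cones comes from a sandwich argument of the kind familiar for constraint sets; compare [10, Theorem 6.14] and [5]. What we add is the reduction of the whole theorem to these steps, the weaker assumptions that this allows, and the counterexamples.

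Section 2 fixes the notation, and Section 3 states the assumptions. Section 4 proves the characterizations. Section 5 treats regularity at a single point, and Section 6 concludes.

## 2 Preliminaries on Cones and Generalized Derivatives

We use the Euclidean norm and write $B$ for the closed unit ball, $K^0$ for the polar of a cone $K$, and $t_+:=\max\{t,0\}$. The set of points of $\operatorname{cl}L$ nearest to $z$ is $P_L(z)$.

Let $u\in L$. The *Fréchet normal cone* and *Fréchet subdifferential* are defined by
$$v\in\widehat N_L(u)\iff\langle v,y-u\rangle\le o(\|y-u\|)\quad\text{as } y\to u,\ y\in L,$$
$$v\in\widehat\partial f(u)\iff\langle v,z-u\rangle\le f(z)-f(u)+o(\|z-u\|)\quad\text{as } z\to u.$$
The *limiting normal cone* $N_L(u)$ consists of the limits of vectors $v_k\in\widehat N_L(u_k)$ with $u_k\to u$ in $L$. The *limiting subdifferential* $\partial f(u)$ consists of the limits of vectors $v_k\in\widehat\partial f(u_k)$ with $u_k\to u$ and $f(u_k)\to f(u)$. The *Clarke normal cone* is $\overline N_L(u):=\operatorname{cl}\operatorname{co}N_L(u)$. Thus
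$$\widehat N_L(u)\subset N_L(u)\subset\overline N_L(u),\qquad\widehat\partial f(u)\subset\partial f(u). \tag{2.1}$$
As in [9], $f$ is called *subdifferentially regular* at $u$ if $\widehat\partial f(u)=\partial f(u)$.

The *contingent cone*, the *Clarke tangent cone*, and the *subderivative* are
$$T_L(u):=\operatorname*{Lim\,sup}_{\tau\downarrow0}\frac{L-u}{\tau},\qquad \widehat T_L(u):=\operatorname*{Lim\,inf}_{L\ni y\to u,\ \tau\downarrow0}\frac{L-y}{\tau},$$
$$df(u)(w):=\liminf_{w'\to w,\ \tau\downarrow0}\frac{f(u+\tau w')-f(u)}{\tau}.$$
Both cones are closed, and $\widehat T_L(u)\subset T_L(u)$. The function $df(u)$ is lower semicontinuous and positively homogeneous.

We use the textbook polarity relations, valid for any set closed around $u$ [10, Theorem 6.28]:
$$\widehat N_L(u)=T_L(u)^0,\qquad\widehat T_L(u)=N_L(u)^0. \tag{2.2}$$
They show that $\widehat N_L(u)$ is a closed convex cone, and that $\overline N_L(u)=\widehat T_L(u)^0$, which is the definition in [9]. The remaining facts we need come straight from the definitions.

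**Lemma 2.1 (elementary properties).** *Let $u\in L$.*

(i) *If $p\in P_L(z)$, then $\|p-u\|\le2\|z-u\|$. If also $p\in L$, then $z-p\in\widehat N_L(p)$.*

(ii) *If $v\in\widehat\partial f(u)$, then $v\in\widehat N_L(u)$, and $\langle v,w\rangle\le df(u)(w)$ for all $w$.*

(iii) *If $v\in\widehat N_L(u)$, then $\operatorname{dist}(v,T_L(u))=\|v\|$.*

**Proof.** For (i), we have $\|z-p\|\le\|z-y\|$ for all $y\in L$. Taking $y=u$ gives the first claim. Squaring gives $2\langle z-p,y-p\rangle\le\|y-p\|^2$, and hence the second.

For (ii), take $z\in L$ in the definition of $\widehat\partial f(u)$, so that $f(z)=f(u)$. Then take $z=u+\tau w'$, divide by $\tau$, and pass to the lower limit.

For (iii), each $\xi\in T_L(u)$ has $\langle v,\xi\rangle\le0$. So $\|v-\xi\|\ge\|v\|$, with equality at $\xi=0$. $\square$

## 3 Inf-Differentiability and Standing Assumptions

**Definition 3.1 (inf-differentiability [9]).** The function $f$ is *inf-differentiable at $x$ relative to $L$* if
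$$\liminf_{\substack{z\to x,\ L\ni u\to x\\ z\ne u}}\frac{f(z)-f(u)-df(u)(z-u)}{\|z-u\|}=0. \tag{3.1}$$

We work under three assumptions.

**(A1)** The set $L$ is closed around $x$.

**(A2)** For each $\varepsilon>0$, all $z\in\mathbb R^n$ and $u\in L$ sufficiently near $x$ satisfy
$$df(u)(z-u)\le f(z)-f(u)+\varepsilon\|z-u\|.$$

**(A3)** The equality $\widehat\partial f(u)=\partial f(u)$ holds for all $u\in L$ near $x$.

The local Lipschitz continuity assumed in [9] implies (A1), and (3.1) implies (A2). Assumption (A3) is the regularity used in [9]: the proof of Theorem 4.1 there applies a formula for regular functions at an arbitrary $u\in P_L(z)$, and the proof of Theorem 4.2 invokes regularity at every $u\in L$ near $x$. It holds automatically for convex and for lower-$C^1$ functions [10, Proposition 8.12 and Theorem 10.31], and so for all the classes in [9, Theorem 3.8].

By (A1) and Lemma 2.1(i), for $z$ near $x$ the set $P_L(z)$ is a nonempty subset of $L$ lying within distance $2\|z-x\|$ of $x$. Hence a property of all points of $L$ near $x$ holds at every $u\in P_L(z)$ once $z$ is close enough to $x$. We use this without further comment.

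## 4 Dual, Primal, and Mixed Characterizations

We begin with the main theorem.

**Theorem 4.1 (dual characterizations).** *Under (A1)–(A3), the following are equivalent.*

(a) *$f$ has a local weak sharp minimum at $x$.*

(b) *For some $\eta>0$, $\ \widehat N_L(u)\cap\eta B\subset\partial f(u)$ for all $u\in L$ near $x$.*

(c) *For some $\eta>0$, $\ N_L(u)\cap\eta B\subset\partial f(u)$ for all $u\in L$ near $x$.*

(d) *For some $\eta>0$, $\ \overline N_L(u)\cap\eta B\subset\partial f(u)$ for all $u\in L$ near $x$.*

*When they hold,*
$$\widehat N_L(u)=N_L(u)=\overline N_L(u)\quad\text{for all } u\in L\text{ near }x. \tag{4.1}$$

**Proof.** *Step 1: (a) implies (b).* Fix $u\in L$ near $x$ and $v\in\widehat N_L(u)\cap\eta B$. Let $z\to u$ and choose $p\in P_L(z)$. Since $\|p-u\|\le2\|z-u\|$, we get from (1.1) that
$$\begin{aligned}\langle v,z-u\rangle&=\langle v,z-p\rangle+\langle v,p-u\rangle\\&\le\eta\operatorname{dist}(z,L)+o(\|z-u\|)\le f(z)-f(u)+o(\|z-u\|).\end{aligned}$$
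Thus $v\in\widehat\partial f(u)\subset\partial f(u)$.

*Step 2: (b) implies (a).* Let $z\notin L$ be near $x$, and let $u\in P_L(z)$. The vector $\eta(z-u)/\|z-u\|$ lies in $\widehat N_L(u)\cap\eta B$, and hence in $\widehat\partial f(u)$ by (b) and (A3). Pairing it with $z-u$ in Lemma 2.1(ii) gives
$$\eta\|z-u\|\le df(u)(z-u)\quad\text{for all } z\notin L\text{ near }x\text{ and }u\in P_L(z). \tag{4.2}$$
Fix $\varepsilon\in(0,\eta)$. By (4.2) and (A2), for $z\notin L$ near $x$,
$$(\eta-\varepsilon)\operatorname{dist}(z,L)=(\eta-\varepsilon)\|z-u\|\le f(z)-f(x). \tag{4.3}$$
For $z\in L$ both sides of (1.1) vanish, so (a) holds.

*Step 3: (b) implies (4.1).* Fix $u\in L$ near $x$ and $v\in N_L(u)$ with $\|v\|<\eta$. Write $v=\lim v_k$, where $v_k\in\widehat N_L(u_k)$ and $u_k\to u$ in $L$. By (b) and (A3), $v_k\in\widehat\partial f(u_k)$ for large $k$. Since $f(u_k)=f(u)$,
$$v\in\partial f(u)=\widehat\partial f(u)\subset\widehat N_L(u).$$
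By scaling, $N_L(u)=\widehat N_L(u)$. This cone is closed and convex, so it also equals $\overline N_L(u)$.

By (4.1), condition (b) implies (c) and (d). Each of these implies (b) by (2.1). $\square$

Step 3 also fills a gap. In [9], (d) is deduced from (c) by taking closed convex hulls, but this operation does not commute with intersection with a ball. For instance, let $N$ be the union of the rays spanned by $(\pm\cos\theta,\sin\theta)$, where $\theta>0$ is small. Then $(0,1)\in(\operatorname{co}N)\cap B$, whereas no point of $\operatorname{co}(N\cap B)$ has second coordinate above $\sin\theta$.

The primal version follows the same pattern.

**Theorem 4.2 (primal characterizations).** *Under (A1)–(A3), the following are equivalent.*

(i) *$f$ has a local weak sharp minimum at $x$.*

(ii) *For some $\eta>0$, $\ \eta\operatorname{dist}(w,T_L(u))\le df(u)(w)$ for all $u\in L$ near $x$ and all $w\in\mathbb R^n$.*

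(iii) *For some $\eta>0$, $\ \eta\operatorname{dist}(w,\widehat T_L(u))\le df(u)(w)$ for all $u\in L$ near $x$ and all $w\in\mathbb R^n$.*

(iv) *For some $\eta>0$, $\ \eta\|z-u\|\le df(u)(z-u)$ for all $z$ near $x$ and all $u\in P_L(z)$.*

**Proof.** Assume (i), and fix $u\in L$ near $x$ and $w\in\mathbb R^n$. Choose $\tau_k\downarrow0$ and $w_k\to w$ realizing the lower limit $df(u)(w)$, and choose $\xi_k$ with $u+\tau_k\xi_k\in P_L(u+\tau_kw_k)$. For large $k$, (1.1) gives
$$\eta\|w_k-\xi_k\|\le\frac{f(u+\tau_kw_k)-f(u)}{\tau_k}.$$
Since $\|\xi_k\|\le2\|w_k\|$, a subsequence of $(\xi_k)$ converges to some $\xi\in T_L(u)$. Then $\eta\|w-\xi\|\le df(u)(w)$, which proves (ii).

Taking $w=z-u$ in (ii) gives (iv) by Lemma 2.1(i) and (iii). Condition (iv) contains (4.2), which gives (i) by (4.3).

Finally, (iii) implies (ii) because $\widehat T_L(u)\subset T_L(u)$. Conversely, (ii) gives (i) and hence (4.1). By (2.2),
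$$\widehat T_L(u)=N_L(u)^0=\widehat N_L(u)^0\supset T_L(u)$$
for $u\in L$ near $x$. The two tangent cones therefore agree, and (iii) holds. $\square$

The next statement contains both Theorem 4.3 and Theorem 4.4 of [9]. These correspond to the pairs (T), (D) and (N), (P), respectively.

**Theorem 4.3 (mixed characterizations).** *Assume (A1)–(A3), and consider the conditions*

(T) $\ T_L(x)=\{w\mid df(x)(w)\le0\}$;

(N) $\ \widehat N_L(x)=\operatorname{cl}\operatorname{cone}\partial f(x)$;

(D) *condition (d) of Theorem 4.1, required only for $u\ne x$;*

(P) *condition (iii) of Theorem 4.2, required only for $u\ne x$.*

*If $x$ is a local weak sharp minimum, then all four hold. Conversely, either of (T), (N) together with either of (D), (P) implies that $x$ is a local weak sharp minimum.*

**Proof.** Let $x$ be a local weak sharp minimum. Conditions (D) and (P) have already been proved. In (T), the inclusion "$\subset$" holds because $f$ is constant on $L$, and "$\supset$" follows from Theorem 4.2(ii). Condition (N) follows from
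$$\widehat N_L(x)\cap\eta B\subset\partial f(x)=\widehat\partial f(x)\subset\widehat N_L(x).$$

For the converse, it suffices to bound $df(u)(v)$ below by a positive constant for all $u\in L$ near $x$ and all unit vectors $v\in\widehat N_L(u)$. Indeed, such a bound gives (4.2), and hence (4.3).

Let $u\ne x$. Under (D), we have $\eta v\in\widehat\partial f(u)$, so $df(u)(v)\ge\eta$. Under (P), the same bound follows from $\operatorname{dist}(v,\widehat T_L(u))\ge\operatorname{dist}(v,T_L(u))=1$.

Let $u=x$, and suppose that $df(x)(v)\le0$. Then $v\in\widehat N_L(x)^0$. Under (T) this follows from (2.2), and under (N) it follows from (A3) and Lemma 2.1(ii). Hence $\langle v,v\rangle\le0$, which is impossible. So the lower semicontinuous function $df(x)$ is positive on the compact set of unit vectors in $\widehat N_L(x)$, and it has a positive lower bound there. $\square$

**Remark 4.4 (criteria without regularity).** Step 1 does not use (A3), and Step 2 uses it only to replace $\partial f(u)$ by $\widehat\partial f(u)$. Thus, under (A1) and (A2) alone, $x$ is a local weak sharp minimum if and only if, for some $\eta>0$,
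$$\widehat N_L(u)\cap\eta B\subset\widehat\partial f(u)\quad\text{for all } u\in L\text{ near }x.$$
The proof that (i), (ii), and (iv) of Theorem 4.2 are equivalent does not use (A3) either.

## 5 Counterexamples under Regularity at a Single Point

The hypotheses printed in [9, Theorems 4.1–4.4] are as follows.

**(H)** The function $f$ is Lipschitzian around $x$, subdifferentially regular at $x$, and inf-differentiable at $x$ relative to $L$.

Both examples below satisfy (H), with $x=0\in\mathbb R^2$. We write $z=(t,s)$.

**Example 5.1 (the dual conditions are not sufficient).** Put
$$f(t,s):=\max\{|s|-t^2,\ g(s)\},\qquad g(s):=\frac{s^2}{2}\Big(2+\sin\frac1s\Big),\quad g(0):=0.$$
Since $s^2/2\le g(s)\le3s^2/2$, we have $f\ge0$ and $L=\mathbb R\times\{0\}$. All three normal cones equal $\{0\}\times\mathbb R$ at each point of $L$. Furthermore, $g'(0)=0$ and
$$g'(s)=s\Big(2+\sin\frac1s\Big)-\frac12\cos\frac1s\qquad(s\ne0).$$
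Hence $|g'|\le1$ on $[-\frac16,\frac16]$, and $f$ is Lipschitzian around the origin.

At the origin, $f(z)=|s|+O(\|z\|^2)$. Therefore $df(0)(w)=|w_2|$ and $\widehat\partial f(0)=\{0\}\times[-1,1]$. Varying one coordinate at a time shows that each $v\in\widehat\partial f(t,s)$ with $|s|<\frac16$ has $|v_1|\le2|t|$ and $|v_2|\le1$. Consequently $\partial f(0)=\widehat\partial f(0)$.

Near a point $u\in L\setminus\{0\}$, we have $f(t,s)=g(s)$. Every number in $[-\frac12,\frac12]$ is a cluster value of $g'(s)$ as $s\to0$. So
$$df(u)\equiv0\qquad\text{and}\qquad\partial f(u)\supset\{0\}\times[-\tfrac12,\tfrac12].$$

The quotient in (3.1) is thus nonnegative for $u\ne0$, at least $-\|z\|$ for $u=0$, and zero for $z\in L$. This proves (H). Conditions (b), (c), and (d) of Theorem 4.1 hold with $\eta=\frac12$. Yet (a) fails, because for every fixed $t\ne0$,
$$\frac{f(t,s)}{\operatorname{dist}((t,s),L)}=\frac{g(s)}{|s|}\to0\quad\text{as } s\to0.$$

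**Example 5.2 (the Clarke cone conditions are not necessary).** Put
$$f(t,s):=(s-\varphi(t))_+,\qquad\varphi(t):=\sum_{k\ge1}2^{-k}\Big(t-\frac1k\Big)_+.$$
The function $\varphi$ is convex. On $(-r,r)$ it is Lipschitzian with constant $\varepsilon_r:=\sum_{k>1/r}2^{-k}$, which tends to $0$ as $r\downarrow0$. So $f$ is Lipschitzian around the origin. We have $L=\{s\le\varphi(t)\}$, and moving vertically shows that $\operatorname{dist}(z,L)\le f(z)$. Hence (a) holds.

Let $u=(t,\varphi(t))$ with $|t|<r$. Then
$$|f(u+w)-(w_2)_+|\le\varepsilon_r|w_1|\quad\text{whenever } |t+w_1|<r. \tag{5.1}$$
It follows that $|df(u)(w)-(w_2)_+|\le\varepsilon_r|w_1|$ for all $w$. So for such $u$ and $z=u+w$, the quotient in (3.1) is at least $-2\varepsilon_r$. At interior points $u$ of $L$ the quotient is nonnegative, and it vanishes for $z\in L$. This proves (3.1).

By (5.1) with $u=0$, we have $f(z)=s_++o(\|z\|)$, so $\widehat\partial f(0)=\{0\}\times[0,1]$. For $|t|<r$, varying one coordinate at a time gives $\widehat\partial f(t,s)\subset[-\varepsilon_r,\varepsilon_r]\times[0,1]$. Thus $\partial f(0)=\widehat\partial f(0)$, and (H) holds.

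Now consider the corners $u_k:=(1/k,\varphi(1/k))$, which tend to the origin. Let $\alpha<\beta$ be the one-sided slopes of $\varphi$ at $1/k$, and put $a:=(-\alpha,1)$ and $b:=(-\beta,1)$. For small $w$,
$$f(u_k+w)=\min\{\langle a,w\rangle_+,\ \langle b,w\rangle_+\}.$$
A Fréchet subgradient of a minimum is a Fréchet subgradient of any function attaining the minimum at that point. Hence $\partial f(u_k)$ lies in the union of the segments $[0,a]$ and $[0,b]$.

The vectors $a$ and $b$ are outer normals to the two edges of $L$ meeting at $u_k$, so both belong to $N_L(u_k)$. Every positive multiple of $a+b$ therefore lies in $\overline N_L(u_k)$. None lies in $\partial f(u_k)$, since $a$ and $b$ are linearly independent. So (d) fails at $u_k$ for every $\eta>0$.

Finally, $w:=(1,\beta)$ satisfies $\langle b,w\rangle=0<\langle a,w\rangle$. Thus $df(u_k)(w)=0$, while $w\notin\widehat T_L(u_k)$ by (2.2). Condition (iii) of Theorem 4.2 fails too, as do (D) and (P). This refutes the literal readings of [9, Theorems 4.2–4.4].

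**Proposition 5.3 (valid implications under the printed hypotheses).** *Under (H), the conditions of Theorem 4.1 satisfy*
$$\text{(a)}\Longrightarrow\text{(b)}\Longleftrightarrow\text{(c)}\Longleftarrow\text{(d)}.$$
*Every implication between two of these conditions that does not follow from this diagram is false in general.*

**Proof.** Step 1 proves (a) $\Rightarrow$ (b) without (A3), and (2.1) gives (d) $\Rightarrow$ (c) $\Rightarrow$ (b).

Assume (b), and let $u\in L$ be near $x$. As in Step 3, each $v\in N_L(u)$ with $\|v\|<\eta$ is a limit of vectors $v_k\in\partial f(u_k)$ with $u_k\to u$ in $L$. A diagonal choice in the definition of $\partial f$ gives $v\in\partial f(u)$. So (c) holds with the constant $\eta/2$.

Example 5.1 refutes the three implications ending in (a). Example 5.2 satisfies (a), hence also (b) and (c), and refutes the three implications ending in (d). $\square$

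## 6 Concluding Remarks

Each assumption has its own role. Local closedness supplies nearest points. Inf-differentiability turns a bound on the subderivative at a nearest point into growth of the function. Regularity along the level set identifies the two subdifferentials and, at a weak sharp minimum, the different normal and tangent cones.

The proofs of Theorems 4.1 and 4.2 preserve $\eta$, apart from the arbitrarily small loss in (4.3). Under (A1)–(A3), the supremum of the admissible constants is therefore the same in all the conditions of these two theorems.
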